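# Eventual convexity of elliptically distributed chance constraints without concavity assumptions on the copula

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with linear programs in $n$ variables with a joint chance constraint on $K$ dependent rows. Each row is elliptical, with a positive definite scatter matrix and a marginal density that decreases faster than an explicit power. We prove that if $n>K^2(K+3)$ and the copula of the constraints is the same for all nonzero decisions, then the feasibility set is convex above an explicit probability level, whatever this copula is. The result extends to decision-dependent copulas whose log-likelihood ratios are bounded and have bounded scale-invariant derivatives. For every $n\ge2$, the same conclusion holds when the centered rows share a random scale factor of a specified Beta type, which covers all mixtures of normal matrices with a common mean. Counterexamples show that the hypotheses cannot simply be dropped.

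**Keywords** Chance constraints · Eventual convexity · Copulas · Elliptical distributions · Tverberg's theorem

**Mathematics Subject Classification** 90C15 · 90C25 · 62H05

## 1 Introduction

### 1.1 Chance constrained optimization

Let $V=[v_1,\dots,v_K]^T$ be a random $K\times n$ matrix with $K,n\ge2$. The problem under study is

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q,\tag{1}$$

where $c\in\mathbb R^n$ and $D\in\mathbb R^K$ are deterministic, $Q\subset\mathbb R^n$ is closed and convex, and $0<p<1$. As in Nguyen and Lisser [11], its feasibility set is written $Feasi(Q)$.

Individual chance constraints go back to Charnes and Cooper [2], and joint ones to Miller and Wagner [10]. The set $Feasi(Q)$ need not be convex. It is called *eventually convex* if it is convex for all $p$ above some level $p^*<1$.

### 1.2 Convexity of the feasibility set

Prékopa [14] proved convexity for $p\ge1/2$ when $V$ is normal and all covariance and cross-covariance matrices of the rows are proportional. Henrion and Strugarek [6] obtained eventual convexity for independent normal rows. Van Ackooij and Malick [18] and Laguel et al. [9] treated jointly elliptical data through a radial decomposition. Guigues and Henrion [5] pointed out the lack of a general result for random matrices.

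Copulas were brought into the subject by Henrion and Strugarek [7]. For random right-hand sides, van Ackooij [16] and van Ackooij and de Oliveira [17] identified classes of copulas with a suitable generalized concavity. For elliptical rows, Cheng et al. [3] took the copula of $Vx$ to be Archimedean and independent of $x$. Nguyen and Lisser [11] allowed a Gumbel-Hougaard copula whose parameter varies with $x$, and this model was developed in [12, 19]. In these works the copula is prescribed, and convexity is derived from its particular form. The proofs do not use the fact that all the vectors $Vx$ come from one random matrix.

We show that this fact can replace every assumption on the form of the copula. The rows are elliptical with positive definite scatter matrices and arbitrary means, and their generators may differ. Their marginal densities must be $(r+1)$-decreasing for an explicit exponent $r$. Normal rows always meet this requirement, and Student rows meet it when they have more than $r$ degrees of freedom. Below, $\tau$ is the relative condition number of the scatter matrices.

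1. Let $n>K^2(K+3)$. If the copula of $Vx$ is the same for all $x\neq0$, then $Feasi(Q)$ is eventually convex. Here $r=O(K\log(\tau K))$, and $p^*$ depends only on the laws of the rows. The copula need not be Archimedean or have a density. With a larger $r$, it may also vary with $x$ in the sense of Assumption 1 (Theorem 1).
2. Let $n\ge2$. If the centered rows share a scale factor of index $d$ (Definition 3), then $Feasi(Q)$ is eventually convex with $r=O(d\log(\tau Kd))$, however the rows are otherwise coupled (Theorem 2). For two rows, this exponent is optimal in $d$ up to the logarithm.

The first statement is false for a prescribed copula that does not come from a random matrix, and it is false for $n=2$. With no hypothesis on the dependence, eventual convexity fails even for two standard normal rows (Propositions 4 and 5). Our thresholds are explicit but very close to 1, and we have not optimized them.

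Section 2 states the assumptions and reduces convexity to an inequality for second differences. Section 3 proves this inequality. Section 4 contains the theorems and the counterexamples.

## 2 Elliptical constraints with dependent rows

### 2.1 Preliminaries

**Definition 1** ([4]) A random vector $Y$ is *spherical* if its law is invariant under orthogonal maps. The vector $\mu+AY$ is then *elliptical*, with scatter matrix $AA^T$.

**Definition 2** ([6]) A density $f$ is *$r$-decreasing* if it is continuous on $(0,\infty)$ and $t^rf(t)$ is strictly decreasing beyond some threshold $t^*(r)>0$.

For the standard normal density, $t^*(r)=\sqrt r$.

**Definition 3** For $d\ge2$, let $\varrho_d$ have the density $c_d\,t^{d-1}(1-t^2)$ on $(0,1)$, where $c_d=d(d+2)/2$. Equivalently, $\varrho_d^2$ has the law $\mathrm{Beta}(d/2,2)$. A random vector *has a scale factor of index $d$* if it has the law of $\varrho_dZ$ for some $Z$ independent of $\varrho_d$.

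With the density $d\,t^{d-1}$ instead, this would be the $d$-unimodality of Olshen and Savage [13].

**Proposition 1** (Chapter 2, [4]) *Let $d\ge2$ be an integer. A standard normal vector in $\mathbb R^d$ has a scale factor of index $d$. So does the vector of the first $d$ coordinates of a uniform point of the unit sphere of $\mathbb R^{d+4}$.*

**Proposition 2** (Tverberg, [15]) *Any family of $(k-1)(j+1)+1$ points of $\mathbb R^j$ can be partitioned into $k$ subfamilies whose convex hulls have a common point.*

**Proposition 3** (Schwarz's criterion) *A continuous function $\psi$ on an interval is convex if, at every interior point $t$,*

$$\liminf_{s\to0}s^{-2}[\psi(t+s)+\psi(t-s)-2\psi(t)]\ge0.$$

Indeed, if $\psi$ were not convex, then for small $\epsilon>0$ the function $\psi(t)+\epsilon t^2$ minus a suitable affine function would have an interior local maximum.

### 2.2 Reformulation of the probability function

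Throughout the paper, $v_i=\mu_i+A_iY_i$, where $Y_i$ is spherical in $\mathbb R^n$, $\mathbb P\{Y_i=0\}=0$, and $\Sigma_i=A_iA_i^T$ is positive definite. We write $\mu=[\mu_1,\dots,\mu_K]^T$ and

$$\sigma_i(x)=\sqrt{x^T\Sigma_ix},\qquad \gamma_i=\sqrt{\mu_i^T\Sigma_i^{-1}\mu_i},\qquad \tau=\max_{i,j}\frac{\lambda_{\max}(\Sigma_j^{-1}\Sigma_i)}{\lambda_{\min}(\Sigma_j^{-1}\Sigma_i)}.$$

For $x\ne0$, let

$$\xi_i(x)=\frac{(v_i-\mu_i)^Tx}{\sigma_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^Tx}{\sigma_i(x)}.$$

The distribution function $F_i$ and the density $f_i$ of $\xi_i(x)$ do not depend on $x$. We write $t_i^*$ for the thresholds of $f_i$. If $C_x$ is the copula of $Vx$, the risk of a decision $x\neq 0$ is

$$R(x):=1-\mathbb P\{Vx\le D\}=1-C_x[F_1(g_1(x)),\dots,F_K(g_K(x))].\tag{2}$$

Knowing $C_x$ is the same as knowing the law of $\xi(x)=(\xi_1(x),\dots,\xi_K(x))$.

For $x\neq0$ and a direction $h$, put $\delta_i=\sigma_i(h)/\sigma_i(x)$ and $\delta=\min_i\delta_i$. When $g_i(x)>0$, put also

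$$a_i=\frac{x^T\Sigma_ih}{\sigma_i(x)^2},\qquad \beta_i=\frac{\mu_i^Th}{D_i-\mu_i^Tx}.$$

The definition of $\tau$ and the Cauchy-Schwarz inequality give

$$\delta_i^2\le\tau\delta^2,\qquad |a_i|\le\delta_i,\qquad |\beta_i|\le\gamma_i\delta_i/g_i(x).\tag{3}$$

We work under either of the following two assumptions.

**Assumption 1**

1. Either $n>K^2(K+3)$, or the $\Sigma_i$ are proportional and $n\ge K+4$.
2. There exist a probability measure $P_0$ on $\mathbb R^K$, a constant $L\ge0$ and a $C^2$ function $\ell$ on $(\mathbb R^n\setminus\{0\})\times\mathbb R^K$ such that $\xi(x)$ has the law $e^{\ell(x,z)}P_0(dz)$ for every $x\ne0$, and
$$|\ell|\le L,\qquad |z^T\nabla_z\ell|\le L,\qquad |h^T\nabla_x\ell|\le L\delta,\qquad |h^T\nabla_x^2\ell\,h|\le L\delta^2$$
for all $x\neq0$, $z$ and $h$.

Nothing is asked of $P_0$. The second condition only limits how the copula changes with the decision. The case $L=0$ is that of an arbitrary fixed copula.

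*Remark 1* The copula is fixed when $Y_i=T_iU_i$, where the directions $U_i$ are uniform and independent of each other and of $(T_1,\dots,T_K)$. The radii $T_i$ may have any joint law. It is also fixed when the $A_i$ are proportional and the law of $(Y_1,\dots,Y_K)$ is invariant under simultaneous rotations.

For a varying copula, take $K=2$ and $n\ge6$, and give $V$ the density $1+v_{11}v_{21}/(2\|v_1\|\|v_2\|)$ with respect to the standard normal law. The rows are standard normal, and Assumption 1 holds with

$$e^{\ell(x,z)}=1+\frac{x_1^2}{2\|x\|^2}k(z_1)k(z_2),\qquad k(t)=\mathbb E\frac{t}{\sqrt{t^2+\chi^2_{n-1}}}.$$

*Remark 2* If the rows have an exponential moment and $C_x$ is constant on a nonempty open set, then it is constant on $\mathbb R^n\setminus\{0\}$. Indeed, the mixed moments of $\xi(x)$ determine its law and are real analytic on this connected set.

**Assumption 2** There is $d\ge2$ such that, for all $x,h\in\mathbb R^n$, the vector $((V-\mu)x,(V-\mu)h)\in\mathbb R^{2K}$ has a scale factor of index $d$.

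Define

$$\Delta R(x;h)=\liminf_{s\to0}s^{-2}[R(x+sh)+R(x-sh)-2R(x)].$$

**Lemma 1** *Let $b_i>0$ and $b_i\ge\gamma_i$, and let*

$$\Omega=\{x\in\mathbb R^n: D_i-\mu_i^Tx>b_i\sigma_i(x),\ i=1,\dots,K\}.$$

*Suppose that $\Delta R(x;h)\ge0$ whenever $x\in\Omega$ and $x,h$ are linearly independent. Then $Feasi(Q)$ is convex for all $p>\max_iF_i(b_i)$.*

*Proof* A feasible $x\ne0$ satisfies $F_i(g_i(x))\ge p$ for each $i$, so it lies in the open convex set $\Omega$. If $\Omega$ is empty, then $Feasi(Q)\subset\{0\}$.

Otherwise $D_i>0$ for all $i$, because $|\mu_i^Tx|\le\gamma_i\sigma_i(x)$. Then $0\in\Omega$. Moreover $\mathbb P\{v_i^Tx=D_i\}=0$ for all $x$, so $R$ is continuous. By Proposition 3, $R$ is convex on every segment of $\Omega$ with linearly independent endpoints. By continuity it is convex on $\Omega$. Finally, $Feasi(Q)=Q\cap\{x\in\Omega:R(x)\le1-p\}$. □

### 2.3 A tail estimate for scale factors

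Let $J(t)=\mathbb P\{\varrho_dt>1\}$ and $m(t)=tJ'(t)$. Both vanish for $t\le1$. For $t>1$,

$$m(t)=c_d\,t^{-d-2}(t^2-1),\qquad tm'(t)=\Lambda(t)m(t),\qquad \Lambda(t)=\frac2{t^2-1}-d.\tag{4}$$

The variable $1/\varrho_d$ has the density $m(t)/t$. The function $m$ is continuous, and $tm'(t)$ is bounded. The maximum of $m$ is attained at $t^2=(d+2)/d$, which gives $m\le d$. For $N>1$ we have $e^{2/N}-1\le2/(N-1)$, hence

$$\frac{2}{t^2-1}\ge N-1\qquad\text{for }1<t\le e^{1/N}.\tag{5}$$

The next lemma uses only the marginal laws. This is why the thresholds will not depend on the copula.

**Lemma 2** *Let $N\ge d+2$, $r\ge2N$ and $\varepsilon=Ne^{-r/(2N)}$. Let $\eta\in\mathbb R^K$ be independent of $\varrho_d$, and suppose that each $\varrho_d\eta_i$ has the $(r+1)$-decreasing density $f_i$. For $b_i>t_i^*(r+1)$, put*

$$X_i=\eta_i/b_i,\qquad M=\max_iX_i,\qquad q=\max_ib_if_i(b_i).$$

*Then*

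1. $\mathbb E\,m(X_i)=b_if_i(b_i)\le q$;
2. $\mathbb P\{X_i>te^{1/N}\}\le\varepsilon q\,t^{-r}$ *for all* $t\ge1$;
3. $\mathbb E[m(M);\,M\le e^{1/N}]\ge(1-dK\varepsilon)q$.

*Proof* The first statement follows by differentiating $1-F_i(b)=\mathbb EJ(\eta_i/b)$ in $b$.

Let $\nu=e^{1/(2N)}$. Since $1-e^{-2y}\ge2ye^{-2y}$ and $c_d\ge4$,

$$J(\nu)=c_d\int_0^{1/(2N)}e^{-dy}(1-e^{-2y})\,\mathrm dy\ge\frac{c_de^{-1/2}}{4N^2}\ge\frac1{2N^2}.$$

For $z\ge b_i$ we have $f_i(z)\le f_i(b_i)(b_i/z)^{r+1}$. Therefore

$$J(\nu)\,\mathbb P\{X_i>t\nu^2\}\le\mathbb EJ\Big(\frac{X_i}{t\nu}\Big)=1-F_i(t\nu b_i)\le\frac qr(t\nu)^{-r}.$$

As $r\ge2N$, the second statement follows.

By (4) and (5), $m$ is nondecreasing on $(-\infty,e^{1/N}]$. Choose $i$ with $b_if_i(b_i)=q$. Then

$$\mathbb E[m(M);M\le e^{1/N}]\ge\mathbb E[m(X_i);M\le e^{1/N}]\ge q-d\,\mathbb P\{M>e^{1/N}\}\ge q-dK\varepsilon q.\qquad\square$$

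## 3 Convexity of $R$

In both cases we integrate first over the scale factor, as is done with the radial variable in [9, 18]. Under Assumption 1 no such factor is given, and we begin by finding one.

### 3.1 A scale factor hidden in the copula

The proof of the following lemma is the argument by which Knill, Laflamme and Viola [8] construct quantum codes.

**Lemma 3** *Under the first condition of Assumption 1, there exist an $n\times(K+4)$ matrix $E$ and numbers $\lambda_i>0$ such that $\sigma_i(Eu)=\lambda_i\|u\|$ for all $u\in\mathbb R^{K+4}$ and all $i$.*

*Proof* The proportional case is clear. Suppose $n>K^2(K+3)$, and let $T=K(K+3)+1$.

Choose successively vectors $z_1,\dots,z_T$ with $\sigma_1(z_j)=1$ that are mutually orthogonal for every $\Sigma_i$. This is possible because each step imposes at most $K(T-1)<n$ linear equations.

Apply Proposition 2 to the $T$ points $(\sigma_2(z_j)^2,\dots,\sigma_K(z_j)^2)$ of $\mathbb R^{K-1}$. We obtain a partition $S_1,\dots,S_{K+4}$ and weights $\alpha_j\ge0$, summing to 1 on each part, such that $\lambda_i^2:=\sum_{j\in S_k}\alpha_j\sigma_i(z_j)^2$ does not depend on $k$. Let the $k$-th column of $E$ be $\sum_{j\in S_k}\sqrt{\alpha_j}\,z_j$. Then $E^T\Sigma_iE=\lambda_i^2I$. □

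We now average over decisions in the range of $E$. The four spare dimensions produce the scale factor. Spare dimensions are used in a similar way by Bezdek and Connelly [1] for volumes of unions of balls.

**Lemma 4** *Under Assumption 1, there is a random vector $\eta\in\mathbb R^K$, independent of $\varrho_K$, such that $\varrho_K\eta$ has the marginals $F_1,\dots,F_K$. Moreover, the law of $\xi(x)$ has a $C^2$ density $w(x,z)$ with respect to the law of $\varrho_K\eta$, and*

$$e^{-2L}\le w\le e^{2L},\qquad |z^T\nabla_zw|\le2Lw,\qquad|\dot w|\le L\delta w,\qquad -L\delta^2w\le\ddot w\le(L+L^2)\delta^2w,\tag{6}$$

*where dots denote derivatives in $x$ along $h$.*

*Proof* For a unit vector $u$, Lemma 3 gives $\xi(Eu)=Bu$, where the random matrix $B$ has the rows $(v_i-\mu_i)^TE/\lambda_i$.

Let $U$ be uniform on the unit sphere of $\mathbb R^{K+4}$ and independent of $V$. Write $B=(BB^T)^{1/2}O$, where $O$ has orthonormal rows. Given $V$, the vector $BU$ has the law of $(BB^T)^{1/2}(U_1,\dots,U_K)^T$. By Proposition 1, $BU$ has the law of some $\varrho_K\eta$.

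Conditioning instead on $U$, we see that $BU$ has the marginals $F_i$ and the law $\bar w(z)P_0(dz)$, where $\bar w(z)=\mathbb Ee^{\ell(EU,z)}$. We have $e^{-L}\le\bar w\le e^L$ and $|z^T\nabla\bar w|\le L\bar w$. Hence $w=e^\ell/\bar w$ satisfies (6). □

### 3.2 Second differences under Assumption 1

**Lemma 5** *Let Assumption 1 hold, and put*

$$N=K+7(1+L)^2,\qquad r=8N\big(L+\log(3\tau N)\big).\tag{7}$$

*Suppose that each $f_i$ is $(r+1)$-decreasing. If $x\ne0$ and $g_i(x)>\max\{2\gamma_i,t_i^*(r+1)\}$ for all $i$, then $\Delta R(x;h)\ge0$ for all $h$.*

*Proof* *Step 1: curvature of each constraint.* Let $y_i(s)=-\log g_i(x+sh)$. At $s=0$,

$$y_i'=a_i+\beta_i,\qquad y_i''=\delta_i^2-2a_i^2+\beta_i^2.$$

By (3), $|\beta_i|\le\delta_i/2$. Hence

$$y_i''+6y_i'^2=\delta_i^2+(2a_i+3\beta_i)^2-2\beta_i^2\ge\frac{\delta^2}2,\qquad y_i'^2\le\frac94\tau\delta^2.\tag{8}$$

This is a quantitative form of the generalized concavity of $g_i$ used in [3, 6].

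*Step 2: freezing the active row.* Take $\eta$ and $w$ from Lemma 4. We use Lemma 2 with $d=K$ and $b_i=g_i(x)$. By (7), $\varepsilon=e^{-4L}/(81\tau^4N^3)$, so

$$K^2N\tau\varepsilon\le e^{-4L}/81.\tag{9}$$

Let $I$ be the smallest index with $X_I=M$. On the event $\{M>1\}$, define

$$X(s)=\eta_Ie^{y_I(s)},\qquad G(s)=\int_0^{X(s)}w(x+sh,\eta/t)\,m(t)\frac{\mathrm dt}t.$$

The joint constraint is violated whenever row $I$ is. Therefore $R(x+sh)\ge\mathbb E[G(s);M>1]$ for small $s$, with equality at $s=0$. By (4) and (6), $G'$ is Lipschitz near 0 with a deterministic constant. Dominated convergence gives

$$\Delta R(x;h)\ge\mathbb E[G''(0);M>1].\tag{10}$$

Differentiating twice, we find

$$G''(0)=\int_1^M\ddot w(x,\eta/t)\,m(t)\frac{\mathrm dt}t+m(M)\Big[2\dot w\,y_I'+w\,y_I''+\big(\Lambda(M)w-z^T\nabla_zw\big)y_I'^2\Big].$$

In the bracket, and below, $w$ and its derivatives are evaluated at $(x,z)$ with $z=\eta/M$. We use (6), (8) and $2L\delta|y_I'|\le\delta^2/4+4L^2y_I'^2$ to obtain

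$$G''(0)\ge-L\delta^2\int_1^Mw(x,\eta/t)\,m(t)\frac{\mathrm dt}t+w\,m(M)\Big[\frac{\delta^2}4+\big(\Lambda(M)-6-2L-4L^2\big)y_I'^2\Big].\tag{11}$$

*Step 3: the range $1<M\le e^{1/N}$.* By (5), $\Lambda(M)\ge N-1-K\ge6+2L+4L^2$. For $1\le t\le M$ we have $m(t)\le m(M)$, and (6) gives $w(x,\eta/t)\le e^{2L/N}w$. The integral in (11) is thus at most $e^{2L/N}w\,m(M)/N$. Since $L/N\le1/28$,

$$G''(0)\ge\tfrac18\delta^2w\,m(M)\ge\tfrac18e^{-2L}\delta^2m(M).$$

By Lemma 2 and (9), this range contributes at least $e^{-2L}\delta^2q/16$ to (10).

*Step 4: the range $M>e^{1/N}$.* Here $\Lambda(M)\ge-K$, so the coefficient of $y_I'^2$ in (11) is at least $-N$. Using $m\le K$ and (8),

$$G''(0)\ge-e^{2L}\delta^2\big(L+\tfrac94KN\tau\big)\ge-3e^{2L}KN\tau\delta^2.$$

By Lemma 2, this range has probability at most $K\varepsilon q$. By (9), it contributes at least $-e^{-2L}\delta^2q/27$. The sum of the two contributions is nonnegative. □

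### 3.3 Second differences under Assumption 2

The copula may now vary with $x$ in an uncontrolled way, and (8) is no longer useful. The curvature comes instead from the uniform angle of each elliptical row. The main point is that selecting one row among $K$ cannot concentrate this angle too much.

**Lemma 6** *Let Assumption 2 hold, and put*

$$N=2d+6,\qquad r=6N\log(24\tau KN).\tag{12}$$

*Suppose that each $f_i$ is $(r+1)$-decreasing. If $x,h$ are linearly independent and $g_i(x)>\max\{64K\sqrt\tau\,\gamma_i,\ t_i^*(r+1)\}$ for all $i$, then $\Delta R(x;h)\ge0$.*

*Proof* *Step 1: polar coordinates.* Let $((V-\mu)x,(V-\mu)h)$ have the law of $\varrho_d(Z,Z')$, and put

$$X_i(s)=\frac{Z_i+sZ_i'}{D_i-\mu_i^T(x+sh)},\qquad X_i=X_i(0).$$

Then $R(x+sh)=\mathbb EJ(\max_iX_i(s))$ for small $s$. Lemma 2 applies with $\eta_i=Z_i/\sigma_i(x)$, $b_i=g_i(x)$ and

$$\varepsilon=1/(13824\,\tau^3K^3N^2).$$

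Let $k_i=(\delta_i^2-a_i^2)^{1/2}>0$ and $\eta_i'=(Z_i'-a_iZ_i)/(k_i\sigma_i(x))$. The vectors $x$ and $h-a_ix$ are orthogonal for $\Sigma_i$. Hence $\varrho_d(\eta_i,\eta_i')$, which has the law of $(\xi_i(x),\xi_i(h-a_ix))$, is spherical in $\mathbb R^2$.

The characteristic function of $\log\varrho_d$ is $d(d+2)/((d+\mathrm it)(d+2+\mathrm it))$, which has no zero. Passing to the angle and the logarithm of the radius, we can therefore cancel $\varrho_d$. It follows that $(\eta_i,\eta_i')$ is spherical too. Write

$$(\eta_i,\eta_i')=g_i(x)S_i(\cos\theta_i,\sin\theta_i),$$

where $\theta_i$ is uniform on $(-\pi,\pi)$ and independent of $S_i>0$. Thus $X_i=S_i\cos\theta_i$.

We have $\mathbb P\{\cos\theta_i\ge e^{-1/N}\}\ge\pi^{-1}(1-e^{-2/N})^{1/2}\ge1/(4\sqrt N)$. Lemma 2 then gives

$$\mathbb P\{S_i>te^{2/N}\}\le4\sqrt N\,\varepsilon q\,t^{-r},\qquad t\ge1.\tag{13}$$

Integrating this tail, and using $N\ge10$ and $r\ge36N$, we obtain

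$$\mathbb E[S_i^2;\,X_i>e^{1/N}]\le e^{4/N}\varepsilon q\Big(1+\frac{8\sqrt N}{r-2}\Big)\le2\varepsilon q.\tag{14}$$

*Step 2: freezing the active row.* Let $\alpha=1/(26K)$. By (3), $|\beta_i|\le\delta/(64K)$, so $\beta_i^2\le\alpha^2\delta^2/6$. On $\{X_i>0\}$, put $\omega_i=X_i'(0)/X_i$. A direct computation gives $X_i''(0)=2\beta_iX_i'(0)$ and

$$\omega_i=a_i+\beta_i+k_i\tan\theta_i=\frac{\lambda_i\sin(\theta_i-\theta_i^*)}{\cos\theta_i},\tag{15}$$

where $\theta_i^*$ and $\lambda_i=((a_i+\beta_i)^2+k_i^2)^{1/2}\in[\delta_i/2,3\delta_i/2]$ are deterministic.

Let $I$ be the smallest index with $X_I=M$, and let $G(s)=J(X_I(s))$. The function $J'$ is bounded and Lipschitz, and $Z,Z'$ are square integrable by (13). Hence (10) holds again. On $\{M>1\}$,

$$G''(0)=m(M)\big[(\Lambda(M)-1)\omega_I^2+2\beta_I\omega_I\big]\ge m(M)\big[(\Lambda(M)-2)\omega_I^2-\beta_I^2\big].\tag{16}$$

*Step 3: $\omega_i$ is rarely small.* Let

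$$\mathcal B_i=\{X_i>1,\ \omega_i^2\le\alpha^2\delta^2(X_i^2-1)\}.$$

Condition on $S_i=S\in(1,e^{2/N}]$, and put $u=\sqrt{S^2-1}$. We substitute $y=S\sin\theta$ and use $S^{-d-3}\ge e^{-1}$ to get

$$\int_{-\pi}^{\pi}m(S\cos\theta)\,\mathrm d\theta\ge\frac{c_d}e\int_{-u}^u(u^2-y^2)\,\mathrm dy=\frac{4c_du^3}{3e}.$$

On $\mathcal B_i$, (15) gives $|\sin(\theta_i-\theta_i^*)|\le2\alpha u$ with $|\theta_i|<\pi/2$. These angles form a set of length at most $2\pi\alpha u$, on which $m(X_i)\le c_du^2$. They account for at most the fraction $3\pi e\alpha/2\le13\alpha$ of the integral.

For $S_i>e^{2/N}$ we use $m\le d$ and (13). With the first statement of Lemma 2, this yields

$$\sum_{i=1}^K\mathbb E[m(X_i);\mathcal B_i]\le13K\alpha q+4dK\sqrt N\,\varepsilon q\le0.6\,q.\tag{17}$$

*Step 4: the range $1<M\le e^{1/N}$.* By (5), $1/(M^2-1)\ge d+2$, so $\Lambda(M)-2\ge1/(M^2-1)$. By Lemma 2,

$$q':=\mathbb E[m(M);M\le e^{1/N}]\ge0.9\,q.$$

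By (17), at least one third of $q'$ comes from outside $\mathcal B_I$. Hence, by (16), this range contributes to (10) at least

$$\frac{\alpha^2\delta^2q'}3-\frac{\alpha^2\delta^2q'}6\ge\frac{\delta^2q}{4600K^2}.$$

*Step 5: the range $M>e^{1/N}$.* Here $1/\cos\theta_I\le S_I$, so (15) gives $\omega_I^2\le\frac94\tau\delta^2S_I^2$. With $m\le d$ and $\Lambda\ge-d$, inequality (16) yields $G''(0)\ge-N^2\tau\delta^2S_I^2$. By (14), this range contributes at least

$$-2KN^2\tau\varepsilon\delta^2q\ge-\frac{\delta^2q}{6912K^2}.$$

The sum of the two contributions is nonnegative. □

## 4 Convexity results for dependent elliptical rows

We can now state the main result. The rows are as in Section 2.2.

**Theorem 1** *Consider problem (1) under Assumption 1, and let $r$ be given by (7). Suppose that each $f_i$ is $(r+1)$-decreasing. Then $Feasi(Q)$ is convex for every*

$$p>p^*:=\max_{1\le i\le K}F_i\big(\max\{2\gamma_i,\ t_i^*(r+1)\}\big),$$

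*and $p^*<1$. In particular, if $n>K^2(K+3)$ and the copula of $Vx$ is the same for all $x\ne0$, this holds with $r=8(K+7)\log(3\tau(K+7))$, whatever the copula.*

*Proof* Combine Lemmas 1 and 5. An $(r+1)$-decreasing density is positive on a half-line, so $p^*<1$. A fixed copula corresponds to $L=0$. □

**Theorem 2** *Consider problem (1) under Assumption 2, and let $r$ be given by (12). Suppose that each $f_i$ is $(r+1)$-decreasing. Then $Feasi(Q)$ is convex for every*

$$p>p^*:=\max_{1\le i\le K}F_i\big(\max\{64K\sqrt\tau\,\gamma_i,\ t_i^*(r+1)\}\big),$$

*and $p^*<1$.*

*Proof* Combine Lemmas 1 and 6. □

**Corollary 1**

1. *Suppose that the law of $V-\mu$ is a mixture of centered normal laws, and that each $f_i$ is $(r+1)$-decreasing, with $r$ given by (12) for $d=2K$. Then the conclusion of Theorem 2 holds.*
2. *Let $V$ have nondegenerate normal rows, coupled in any way. For every $d\ge2$, the feasibility set associated with $\mu+\varrho_d(V-\mu)$, where $\varrho_d$ is independent of $V$, is eventually convex.*

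*Proof* In the first case, $((V-\mu)x,(V-\mu)h)$ has the law of $\Gamma\zeta$, where $\zeta$ is standard normal in $\mathbb R^{2K}$ and $\Gamma$ is an independent random matrix. Proposition 1 gives Assumption 2 with $d=2K$.

In the second case, Assumption 2 holds by construction and the rows remain elliptical. Multiplication by $\varrho_d$ replaces a density $f$ by a density $\tilde f$ with

$$t^{r+1}\tilde f(t)=\mathbb E\big[\varrho_d^{\,r}\,(t/\varrho_d)^{r+1}f(t/\varrho_d)\big].\tag{18}$$

Since $\varrho_d\le1$, it preserves the $(r+1)$-decreasing property and its threshold. □

*Remark 3* The first part covers $v_i=\mu_i+\sqrt{W_i}\,G_i$ under the stated tail condition. Here the $G_i$ are centered and jointly normal with any cross-covariances, and the positive vector $(W_1,\dots,W_K)$ is independent of them and has any copula, for instance a Gumbel-Hougaard one. The copula $C_x$ then depends on $x$ in general. In the second part, $\varrho_d\to1$ in probability as $d\to\infty$, so the perturbation can be arbitrarily small.

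We now discuss the assumptions. In all the examples, $K=2$, $Q=\mathbb R^n$, $\mu=0$ and $D=(1,1)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. The first proposition shows that Theorem 1 needs both an actual random matrix and some lower bound on $n$.

**Proposition 4** *Let $\Sigma_1=\mathrm{diag}(2,1,1,\dots,1)$ and $\Sigma_2=\mathrm{diag}(1,2,1,\dots,1)$.*

1. *For every $n\ge2$, there is a copula $C$ such that $\{x\neq0:C[\Phi(g_1(x)),\Phi(g_2(x))]\ge p\}\cup\{0\}$ is not eventually convex.*
2. *For $n=2$, there is a random matrix with rows $\mathcal N(0,\Sigma_i)$ and a fixed copula for which $Feasi(Q)$ is not eventually convex.*

*Proof* 1. Let $x^\pm=t(1\pm s,1\mp s,0,\dots,0)$ with small $t,s>0$. The map $x\mapsto(\Phi(g_1(x)),\Phi(g_2(x)))$ sends $x^+$, $x^-$ and their midpoint to $(a,b)$, $(b,a)$ and $(u,u)$, with $a<u<b$.

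Take a sequence $t\to0$, and choose each $s$ so small that the corresponding $a,b$ lie in the interiors of pairwise disjoint intervals $[u-k,u+k]\subset(0,1)$. Let $U_1$ be uniform on $(0,1)$. Let $U_2$ be its image under the map that exchanges the two halves of each interval by translation and fixes all other points. The copula of $(U_1,U_2)$ satisfies

$$C(a,b)=C(b,a)>u-k=C(u,u).$$

Convexity therefore fails at the levels $p=C(a,b)$, which tend to 1.

2. Let $Y=(\zeta_1,\zeta_2)$ be standard normal in $\mathbb R^2$. Let $\psi_1(t)$ be the indicator that $\lfloor t\rfloor$ is even, minus the constant that makes $\mathbb E\psi_1(\|Y\|)=0$. Let $\psi_2$ equal $1/2$ above the median of $\|Y\|$ and $-1/2$ below it.

Give $(Y_1,Y_2)$ the density $1+\psi_1(\|Y_1\|)\psi_2(\|Y_2\|)$ with respect to the standard normal law. The rows are normal, and the copula is fixed by Remark 1. For small $x\neq0$ we have $R(x)=\Psi(g_1(x),g_2(x))$, where

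$$\Psi(b_1,b_2)=\bar\Phi(b_1)+\bar\Phi(b_2)\big[\Phi(b_1)-\tfrac12H(b_1)\big],\qquad H(b)=\mathbb E[\psi_1(\|Y\|);\zeta_1>b].$$

The derivative $H'(b)=-\varphi(b)\,\mathbb E\psi_1\big((b^2+\zeta_2^2)^{1/2}\big)$ is continuous, and it is smooth away from the integers. The jump of $\psi_1$ at an odd integer $j$ contributes $\varphi(b)\bar\Phi\big((j^2-b^2)^{1/2}\big)$ to $H'(b)$ for $0<b<j$. Hence $H''(b)\to+\infty$ as $b\uparrow j$.

Fix a large odd $j$, and let $x=(t,t)$ with $g_1(x)=g_2(x)\uparrow j$. Then $\partial_1^2\Psi\to-\infty$. The other derivatives of order at most two stay bounded, and $\partial_2\Psi$ stays away from 0.

Let $h$ be a unit vector orthogonal to $\nabla R(x)$. The gradients of $g_1$ and $g_2$ are linearly independent at the limit point, so $h^T\nabla g_1(x)$ stays away from 0. Thus $h^T\nabla^2R(x)h\to-\infty$, and eventually $R$ has a strict local maximum at $x$ along $h$. Convexity fails at levels slightly above $1-R(x)$, and these tend to 1 with $j$. □

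The second proposition shows that some hypothesis on the dependence is needed in every dimension, and that unimodality cannot replace Assumption 2. It also shows that the exponent in Theorem 2 must grow at least linearly with $d$.

**Proposition 5**

1. *For every $n\ge2$, there is a matrix $V$ with two standard normal rows, $2n$-unimodal in the sense of [13], for which $Feasi(Q)$ is not eventually convex.*
2. *Let $n=2$, $d\ge4$ and $r<(d+1)\log2-1$. There is a matrix with two spherical rows and $(r+1)$-decreasing marginal densities that satisfies Assumption 2 with index $d$, and for which $Feasi(Q)$ is not eventually convex.*

*Proof* We use one construction for both statements. Let $(Z,Y)\in\mathbb R\times\mathbb R^{n-1}$ be spherical, with a positive density and finite variance. Let $I_j=[u_j,u_j']$ be disjoint intervals with $0<u_j\to\infty$.

Given $Y$, let $Z'$ be the image of $Z$ under the map that reverses each $I_j$ while preserving the conditional law of $Z$, and fixes all other points. Then $(Z',Y)$ has the law of $(Z,Y)$. Suppose that the conditional median of $Z$ on $I_j$ is always at least some $w_j>u_j$. Then $M=\max\{Z,Z'\}$ avoids $(u_j,w_j)$.

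Let $v_1=\varrho(Z,Y)$ and $v_2=\varrho(Z',Y)$ for an independent factor $\varrho\in(0,1)$. Write $J(t)=\mathbb P\{\varrho t>1\}$. In both cases below, $J''$ is continuous and bounded on $(1,\infty)$. For $b\in(u_j,w_j)$ and $x_s=(1,s,0,\dots,0)/b$,

$$R(x_s)=\mathbb EJ\big((M+sY_1)/b\big),$$

where $Y_1$ is here the first coordinate of $Y$. This is an even function of $s$. For every $\epsilon>0$ we have $\mathbb P\{|sY_1|>\epsilon\}=o(s^2)$. Since $M$ stays away from $b$, it follows that

$$R(x_s)=R(x_0)+\frac{s^2}{2b^2}\,\mathbb E\big[J''(M/b)Y_1^2;\,M\ge w_j\big]+o(s^2).$$

If $J''<0$ on $[w_j/b,\infty)$, then $R(x_s)=R(x_{-s})<R(x_0)$ for small $s\neq0$. Convexity then fails at the levels $1-R(x_s)$, which tend to 1 with $j$.

1. Let $\varrho$ have the density $2n\,t^{2n-1}$. Let $(Z,Y)$ have the density $(n+\|\cdot\|^2)/(2n)$ with respect to the standard normal law. The identity $\mathbb E\chi_n^{k+2}=(n+k)\mathbb E\chi_n^k$ shows that $\|v_i\|$ has the moments of $\chi_n$. Hence the rows are standard normal.

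The conditional density of $Z$ is $\varphi(z)$ times an increasing function of $z>0$. So we may take $I_j=[j,j+\frac12]$ and let $w_j$ be the median of $\varphi$ on $I_j$. Finally, $J(t)=1-t^{-2n}$ has $J''<0$ on $(1,\infty)$.

2. Choose $\nu$ with $\max\{r,2\}<\nu<(d+1)\log2-1$. Let $\varrho=\varrho_d$, and let $(Z,Y)$ be a bivariate Student vector with $\nu$ degrees of freedom. By (18), the marginal densities of the rows are $(r+1)$-decreasing.

The conditional density of $Z$ is $z^{-\nu-2}$ times an increasing function of $z>0$. For $I_j=[u_j,\lambda u_j]$ we may therefore take

$$w_j=u_j\Big(\frac2{1+\lambda^{-\nu-1}}\Big)^{1/(\nu+1)}.$$

For large $\lambda$, this exceeds $u_je^{1/(d+1)}$, and we take $b=w_je^{-1/(d+1)}$. By (4), $J''(t)<0$ when $t^2>1+2/(d+1)$, which holds for all $t\ge w_j/b$. □

## 5 Conclusion

For elliptical rows with sufficiently fast decreasing densities and $n>K^2(K+3)$, a copula that is fixed, or varies as in Assumption 1, needs no concavity property to give eventual convexity. The required regularity follows from the linearity of $x\mapsto Vx$. In any dimension, a common scale factor as in Assumption 2 has the same effect, while unimodality does not.

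We do not know the smallest dimension or the smallest exponent $r$ for which Theorem 1 holds. Obtaining thresholds of practical size is also left open.
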